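# Pruning ranking trees without U-processes

Claude

*Autonomous unpublished manuscript*

### A short proof of the oracle inequalities for structural AUC maximization

**Abstract** Clémençon, Depecker and Vayatis (Mach. Learn. 83:31–69, 2011) showed that a ranking tree pruned by penalized AUC maximization performs almost as well as its best subtree. We give a short proof of their oracle inequalities, for both of their splitting rules. The only probabilistic result it quotes is Hoeffding's inequality for a binomial proportion. A deterministic lemma bounds the error of the empirical AUC by the errors of ordinary sample frequencies, which removes at once the dependence between pairs and the randomness of the class sizes. The resulting bound holds for every sample size, with leading constant 3.

**Keywords** Bipartite ranking · Ranking trees · AUC · Pruning · Oracle inequality

## 1 Introduction

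In *bipartite ranking*, a sample with binary labels is used to learn a real-valued score that places positive instances above negative ones. The usual measure of success is the AUC, the probability that a positive and a negative instance are ordered correctly. The TREERANK algorithm (Clémençon and Vayatis 2009) builds such a score by recursive partitioning, and the tree it grows must then be pruned. The main guarantee of Clémençon, Depecker and Vayatis (2011, Proposition 6), hereafter CDV, is an oracle inequality for the subtree that maximizes a penalized empirical AUC.

Two features of the empirical AUC complicate the analysis: it averages over dependent pairs, and its denominator is random. Earlier arguments deal with them separately. Following Clémençon et al. (2008), CDV combine Hoeffding's representation of U-statistics, shattering coefficients on a product space and the Vapnik–Chervonenkis inequality. They then correct for the denominator when the sample is large enough. Agarwal et al. (2005) condition on the labels and use symmetrization, McDiarmid's inequality and rank-shatter coefficients. Their bounds involve the observed class sizes, so a deterministic penalty needs a further step. Clémençon et al. (2021) use Hoeffding decompositions of two-sample processes. For classification and regression trees, the recent oracle inequalities of Xu et al. (2026) rest on localized Rademacher complexities.

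The proof given here needs none of these tools. Both complications are removed by an inequality that holds for every sample (Lemma 1). What remains is a union bound over binomial proportions, with no symmetrization, no conditioning and no exceptional event for unbalanced classes.

The ingredients have classical origins. Splitting the Mann–Whitney error into two one-sample errors goes back to Birnbaum (1956) and Birnbaum and McCarty (1958). The centering that removes the denominator is the usual one for ratio estimators (Cochran 1977). Bracketing is due to Blum (1955) and DeHardt (1971). Coding trees by words is standard (see Scott and Nowak 2006), and thresholds are rounded on the quantile scale in Blanc et al. (2020). The final comparison is that of complexity regularization (Lugosi and Zeger 1996; Nobel 2002), which CDV also use. Our contribution is to combine the first two devices into Lemma 1 and to show that elementary counting then suffices for the penalties of CDV.

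Section 2 fixes the notation, and Sect. 3 states the theorem and its two lemmas. Section 4 contains complements on dyadic splits that the main proof does not use. All proofs are in Appendix A, where Sects. A.1–A.3 form the complete proof of the theorem.

## 2 Background and notation

### 2.1 The AUC and its empirical version

Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$, where $\mathcal X\subset\mathbb R^q$. Write $P$ for its law, $\mu$ for the law of $X$, and $G$ and $H$ for the laws of $X$ given $Y=+1$ and $Y=-1$. We assume that $p=\mathbb P\{Y=+1\}$ lies in $[\underline p,\bar p]\subset(0,1)$ and set
$$\rho=\underline p(1-\bar p)\le p(1-p).$$
An i.i.d. sample of size $n\ge1$ gives the empirical versions $P_n,\widehat G,\widehat H,\hat p$. The integral of $f$ against a measure $\nu$ is written $\nu f$.

For a measurable score $s:\mathcal X\to\mathbb R$, put $h_s(x,x')=\mathbb I\{s(x)>s(x')\}+\frac12\mathbb I\{s(x)=s(x')\}$ and
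$$\mathrm{AUC}(s)=\iint h_s(x,x')\,G(dx)H(dx'),\qquad \widehat{\mathrm{AUC}}(s)=\iint h_s(x,x')\,\widehat G(dx)\widehat H(dx').$$
If one label is absent from the sample, $\widehat{\mathrm{AUC}}(s)$ may be given any value in $[0,1]$. Let $\mathrm{AUC}^*=\sup_s\mathrm{AUC}(s)$.

We use the following inequality of Hoeffding (1963). For a fixed measurable set $E$, any $t\ge0$ and either choice of sign,
$$\mathbb P\{\pm(P_n(E)-P(E))>t\}\le e^{-2nt^2}.\tag{1}$$

### 2.2 Ranking trees

A *ranking tree* $\mathcal T$ is a finite binary tree whose root is the cell $\mathcal X$ and in which each internal cell is split into a left and a right cell. Its $\#\mathcal T$ leaves partition $\mathcal X$. Its score $s_{\mathcal T}$ is constant on each leaf and decreases from left to right. CDV consider two splitting rules, with parameters $\kappa,J\ge1$.

**O₁** (LEAFRANK splits). Each split routes $x$ through a binary decision tree with at most $\kappa$ cuts, whose terminal nodes are marked *left* or *right*. A cut tests membership in a set $\{x:x_j\le t\}$ or $\{x:x_j<t\}$, with $t$ any real number.

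**O₂** (dyadic splits). The space $\mathcal X=[0,1]^q$ is partitioned into $N=2^{Jq}$ dyadic cubes of side $2^{-J}$, and every cell is a union of these cubes.

How the splits are chosen from the data plays no role in the theorem.

## 3 Pruning—how to obtain the oracle inequalities

### 3.1 Penalized AUC maximization

Let $\mathcal T_n$ be a master tree of depth $D$, grown from the sample under either rule. Write $\mathcal T\subseteq\mathcal T_n$ when $\mathcal T$ is obtained from it by pruning. Let $\widetilde{\mathcal T}$ maximize
$$\widehat{\mathrm{AUC}}(s_{\mathcal T})-\mathrm{pen}(\#\mathcal T,n)$$
over these subtrees, and let $\widetilde s_n$ be its score. The trees are assumed to depend measurably on the sample. The penalties are those of CDV:
$$\mathrm{pen}(K,n)=\begin{cases}\dfrac1\rho\sqrt{32\,\dfrac{\log\big(16((n+1)q)^{2K\kappa}\big)+K}{n}}&\text{under }\mathbf O_1,\\[3mm] \dfrac1\rho\sqrt{\dfrac{\log(4K^{N})+K}{2n}}&\text{under }\mathbf O_2.\end{cases}$$
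The exponent $N=2^{Jq}$ is the one in their proof. Their statement displays $2Jq$ instead, and that reading is treated in Sect. 4.1.

**Theorem 1** (ORACLE INEQUALITIES) *Under either rule, for every $n\ge1$,*
$$\mathrm{AUC}^*-\mathbb E\,\mathrm{AUC}(\widetilde s_n)\le\mathbb E\min_{1\le K\le2^D}\Big\{3\,\mathrm{pen}(K,n)+\mathrm{AUC}^*-\max_{\mathcal T\subseteq\mathcal T_n,\ \#\mathcal T=K}\mathrm{AUC}(s_{\mathcal T})\Big\}.\tag{2}$$

*Remark 1* (ON THE RIGHT-HAND SIDE) This is inequality (14) of CDV with their unspecified constant equal to 3. Their right-hand side depends on the sample through $\mathcal T_n$, so we have made the expectation explicit. Placing it outside the minimum gives the stronger of the two possible statements.

*Remark 2* (OTHER FAMILIES OF CANDIDATES) The proof uses only that each candidate score is constant on the leaves of a tree obeying the splitting rule. It therefore applies unchanged when the criterion is maximized over all such scores. The comparison is then with the whole class of $K$-leaf scores, as in Appendix A.5 of CDV, and the right-hand side is deterministic.

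### 3.2 From pairs to sets

For $y=\pm1$, define a signed measure on $\mathcal X$ by
$$\nu_y(C)=P_n(C\times\{y\})-P(C\times\{y\}).$$
For a fixed set $C$, this is a centered binomial proportion with the nonrandom denominator $n$.

**Lemma 1** (DETERMINISTIC REDUCTION) *Let $s$ be constant on the cells of a finite measurable partition. Let $\Delta$ be the maximum of $|\nu_y(C)|$ over $y=\pm1$ and all unions $C$ of cells. Then, for every sample,*
$$|\widehat{\mathrm{AUC}}(s)-\mathrm{AUC}(s)|\le\frac{\Delta}{p(1-p)}.$$

### 3.3 From sets to a finite list

Let $\mathcal C_K$ be the class of nonempty sets that are unions of leaves of some $K$-leaf tree obeying the splitting rule. This class does not depend on the sample. A *bracket* is a pair of measurable sets $L\subset U$. It *covers* $C$ if $L\subset C\subset U$, and its *width* is $\mu(U\setminus L)$.

**Lemma 2** (COUNTING) *For each $K\ge1$, the class $\mathcal C_K$ is covered by at most $M_K$ nonrandom brackets of width at most $w_K$, where*
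$$w_K+a_K\le\rho\,\mathrm{pen}(K,n),\qquad a_K:=\sqrt{\frac{\log(4M_K)+K}{2n}}.\tag{3}$$

## 4 Complements on dyadic splits

### 4.1 On the exponent in the penalty

Let $\mathrm{pen}^\circ$ be the $\mathbf O_2$ penalty with $2Jq$ in place of $2^{Jq}$. The oracle inequality still holds for this smaller penalty, but its constant must depend on the resolution.

**Proposition 1** *Suppose that $\mathrm{pen}^\circ$ replaces $\mathrm{pen}$ both in the pruning criterion and in* (2).

(i) *Inequality* (2) *holds with $1+3\sqrt N$ in place of $3$.*

(ii) *It does not hold with any constant independent of $J$.*

### 4.2 A single split

Lemma 1 also yields Theorem 2 of CDV, with $2^{jq/2}$ in place of $2^{jq}$. Let $\mathcal S_j$ consist of the indicators of unions of dyadic cubes of side $2^{-j}$ in $[0,1]^q$. Let $\widehat s_j$ maximize the empirical AUC over $\mathcal S_j$, as their partition-based splitting rule does.

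**Corollary 1** (ONE DYADIC SPLIT) *For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $j\ge1$,*
$$\max_{s\in\mathcal S_j}\mathrm{AUC}(s)-\mathrm{AUC}(\widehat s_j)\le\frac1\rho\sqrt{\frac{4\cdot2^{jq}+2\log(1/\delta)}{n}}.\tag{4}$$
*For $n$ large enough, depending on $\delta$ and $P$, the bound may be replaced by $\rho^{-1}\sqrt{6\cdot2^{jq}/n}$.*

## 5 Conclusion

The oracle inequalities for pruned ranking trees require only control of the frequencies of labeled unions of leaves. The splitting rule enters the proof through (3) alone. For any other rule, a count of brackets therefore provides a valid penalty.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

If a label is absent from the sample, taking $C=\mathcal X$ gives $\Delta\ge p(1-p)$, and the claim is trivial. Assume that both labels occur.

Let $f:\mathcal X\to[0,1]$ be constant on cells. Then $|\nu_yf|\le\Delta$, because a linear form on a cube attains its extrema at vertices. The same bound holds for $1-f$. Put $m=\widehat Gf\in[0,1]$. Since $\nu_{+1}=\hat p\,\widehat G-pG$ and $\widehat G(f-m)=0$,
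$$p\,(\widehat G-G)f=\nu_{+1}(f-m)=(1-m)\,\nu_{+1}f-m\,\nu_{+1}(1-f).$$
Hence $|(\widehat G-G)f|\le\Delta/p$. Likewise $|(\widehat H-H)f|\le\Delta/(1-p)$.

The functions $u(x)=\int h_s(x,x')\widehat H(dx')$ and $v(x')=\int h_s(x,x')G(dx)$ take values in $[0,1]$ and are constant on cells. As $Gu=\widehat Hv$,
$$|\widehat{\mathrm{AUC}}(s)-\mathrm{AUC}(s)|=|(\widehat G-G)u+(\widehat H-H)v|\le\frac\Delta p+\frac\Delta{1-p}=\frac{\Delta}{p(1-p)}.\qquad\square$$

### A.2 Proof of Lemma 2

*Rule* $\mathbf O_2$. For $K=1$, use the single bracket $(\mathcal X,\mathcal X)$. For $K\ge2$, use the $2^N$ brackets $(C,C)$ with $C$ a union of cubes. Thus $M_K=K^N$ and $w_K=0$ are admissible, and (3) is an equality.

*Rule* $\mathbf O_1$. Define the *type* of a cut $A$ along coordinate $j$ as $(j,\lfloor n\mu(A)\rfloor)$. There are at most $b=(n+1)q$ types. The cuts of one type are nested half-spaces whose masses differ by less than $1/n$. By monotone continuity of $\mu$, their union minus their intersection has mass at most $1/n$. Call this set the *slab* of the type. Outside it, all cuts of that type agree.

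Describe a set $C\in\mathcal C_K$ by writing its tree in prefix order. A leaf is written *in* or *out*, according to whether it is used in $C$. An internal node is written as its split, followed by its two subtrees. A split is itself written in prefix order, with types for its cuts and *left* or *right* for its terminal nodes. The resulting word has at most $(K-1)(2\kappa+1)+K\le4K\kappa$ letters, from an alphabet of size $b+4\le b^3$. No such word is a proper prefix of another, so there are at most $M_K=b^{12K\kappa}$ words.

For each word that occurs, fix one set $C_0$ it describes, and let $S$ be the union of the slabs of its types. A point outside $S$ follows the same route in all trees with this word. So the bracket $(C_0\setminus S,\,C_0\cup S)$ covers every set with this word. Its width is at most $\min(1,K\kappa/n)\le\sqrt{K\kappa/n}=:w_K$.

Finally, put $\ell=\log(16b^{2K\kappa})+K$. Since $b\ge2$, we have $K\kappa\le\ell$ and $\log(4M_K)+K\le6\ell$. Therefore
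$$w_K+a_K\le(1+\sqrt3)\sqrt{\ell/n}\le\sqrt{32\ell/n}=\rho\,\mathrm{pen}(K,n).\qquad\square$$

### A.3 Proof of Theorem 1

Let $Z$ be the supremum of $0$, $\nu_y(U)-a_K$ and $-\nu_y(L)-a_K$, over all $K\ge1$, both labels $y$, and all brackets $(L,U)$ chosen for $\mathcal C_K$ in Lemma 2. By (1) and the union bound, for $t\ge0$,
$$\mathbb P\{Z>t\}\le\sum_{K\ge1}4M_Ke^{-2n(a_K+t)^2}\le e^{-2nt^2}\sum_{K\ge1}e^{-K}=\frac{e^{-2nt^2}}{e-1}.$$
Integrating in $t$ gives, for every $K$,
$$2\,\mathbb EZ\le\frac{\sqrt{\pi/(2n)}}{e-1}\le\frac1{\sqrt n}\le\rho\,\mathrm{pen}(K,n).\tag{5}$$

If one of these brackets $(L,U)$ covers $C\in\mathcal C_K$, then $\nu_y(L)-w_K\le\nu_y(C)\le\nu_y(U)+w_K$. Hence $|\nu_y(C)|\le w_K+a_K+Z$. By (3) and Lemma 1, every tree $\mathcal T$ obeying the splitting rule satisfies
$$|\widehat{\mathrm{AUC}}(s_{\mathcal T})-\mathrm{AUC}(s_{\mathcal T})|\le\mathrm{pen}(\#\mathcal T,n)+Z/\rho.$$
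By the definition of $\widetilde{\mathcal T}$, it follows that for every $\mathcal T\subseteq\mathcal T_n$,
$$\begin{aligned}\mathrm{AUC}(\widetilde s_n)&\ge\widehat{\mathrm{AUC}}(\widetilde s_n)-\mathrm{pen}(\#\widetilde{\mathcal T},n)-Z/\rho\\&\ge\widehat{\mathrm{AUC}}(s_{\mathcal T})-\mathrm{pen}(\#\mathcal T,n)-Z/\rho\\&\ge\mathrm{AUC}(s_{\mathcal T})-2\,\mathrm{pen}(\#\mathcal T,n)-2Z/\rho.\end{aligned}$$
Maximize over $\mathcal T$, take expectations and apply (5) to obtain (2). $\square$

### A.4 Proof of Proposition 1

(i) The brackets chosen for $K=2$ include every union of cubes. By Lemma 1, every tree therefore has $|\widehat{\mathrm{AUC}}(s_{\mathcal T})-\mathrm{AUC}(s_{\mathcal T})|\le\mathrm{pen}(2,n)+Z/\rho$. Since $\mathrm{pen}^\circ\ge0$, the comparison that ends Sect. A.3 gives
$$\mathrm{AUC}(\widetilde s_n)\ge\mathrm{AUC}(s_{\mathcal T})-\mathrm{pen}^\circ(\#\mathcal T,n)-2\,\mathrm{pen}(2,n)-2Z/\rho.$$
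By (5), the last two terms cost at most $3\,\mathrm{pen}(2,n)$ in expectation. As $N\ge2$, we have $\log(4\cdot2^N)+2\le N(\log4+1)$. Thus $\mathrm{pen}(2,n)\le\sqrt N\,\mathrm{pen}^\circ(K,n)$ for all $K$, which proves (i).

(ii) Take $q=1$, $D=2$ and $n^3\le2^J<2n^3$, and let $n\to\infty$. Give two of the dyadic intervals, $A$ and $B$, mass $1/4$ each. Spread the remaining mass uniformly over the rest $R$ of $[0,1]$. Let $\mathbb P\{Y=+1\mid X\}$ equal $3/4$ on $A$, $1/4$ on $B$ and $1/2$ on $R$, so that $p=1/2$.

Splitting a leaf into a left part $C$ and a right part $C'$ changes the AUC by
$$\tfrac12\{G(C)H(C')-G(C')H(C)\},\tag{6}$$
and the same formula holds empirically. TREERANK maximizes the empirical gain by sending left the intervals whose frequency of positives exceeds that of their cell. We let it send intervals without observations to the right.

With probability tending to one, no interval of $R$ contains two observations. Let $R_+$ be the union of those that contain a positive one. Again with probability tending to one, the leaves of $\mathcal T_n$ are $R_+,A,B,R\setminus R_+$, in this order. Indeed, their empirical masses tend to $1/4$, and their frequencies of positives tend to $1,\frac34,\frac14,0$. Each of the three splits has an empirical gain with a positive limit, whereas $\mathrm{pen}^\circ(4,n)=O(\sqrt{\log n/n})$. So the full tree is selected with probability tending to one.

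However, $\mu(R_+)\to0$. By (6), the true AUC of the full tree minus that of its two-leaf subtree tends in probability to
$$\tfrac12\{G(B)H(R)-G(R)H(B)\}=\tfrac12\big(\tfrac18\cdot\tfrac12-\tfrac12\cdot\tfrac38\big)=-\tfrac1{16}.$$
The difference is bounded, so it also converges in expectation. Since $\mathrm{pen}^\circ(2,n)\to0$, the term $K=2$ contradicts (2) for any fixed constant. $\square$

### A.5 Proof of Corollary 1

Put $N_j=2^{jq}$, and let $\Delta_j$ be the quantity in Lemma 1 for the dyadic partition of level $j$. By (1) and the union bound, $\Delta_j>\sqrt{(2N_j+\log(1/\delta))/(2n)}$ has probability at most $4\cdot2^{N_j}e^{-2N_j}\delta\le2^{-j}\delta$. By Lemma 1, the left side of (4) is at most $2\Delta_j/\rho$. Summing the failure probabilities over $j$ proves (4).

The last assertion follows directly when $N_j\ge\log(1/\delta)$. For the finitely many other $j$, the left side of (4) ranges over a fixed finite set while the right side tends to zero. Once $n$ is large enough, (4) forces the left side to vanish. $\square$
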